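# Learning Beam Search Policies with Constant Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Negrinho, Gormley and Gordon reduced the learning of beam search policies to no-regret online learning. Their guarantee assumes that a suitable online learner exists, has a finite sample error of order $m^{-1/2}$ after $m$ examples, and shows no gain in rate from a wider beam. We prove that one spare slot in the beam makes the cumulative search regret constant, and we quantify what further slots are worth. Let a learner of width $K$ compete with $N$ scoring functions of width $k<K$ at depth $h$. If scoring functions are charged for dropping the best neighbor, the minimax regret for large $m$ is $\Theta(\log N/\log(K/k))$, with no dependence on $m$ or $h$. If they are charged only their true cost increases, the regret is $O(h^{1/\lfloor K/k\rfloor}\log N)$ for $K\ge 2k$, and this exponent is optimal for learners with on-beam feedback. The upper bounds need neither convexity nor realizability.

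## 1 Introduction

A model decoded with beam search can be trained with the beam in the loop, as in early update [2], LaSO [3], beam search optimization [4] and globally normalized networks [5]. Negrinho, Gormley and Gordon [1], henceforth NGG, unified these methods and analyzed them in the manner of DAgger [6]. Their main guarantee bounds the average excess cost of the learned policies by the surrogate loss of the best scoring function on the learner's beams, plus an average regret $\gamma_m$.

This guarantee has three limitations. First, it assumes a deterministic no-regret learner, although several of the beam-aware losses are non-convex. Second, its finite sample form has an error of order $u/\sqrt m$, where $u$ bounds the loss of a whole trajectory and typically grows with the depth. Third, for the stop and reset strategies it has an extra term that need not vanish. Later work studied beam-aware training empirically [7] and through calibration [8]. We know of no improvement to these regret bounds.

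We keep NGG's feedback and their notion of regret, and give the learner a beam slightly wider than the comparator's. We obtain $\gamma_m=O(1/m)$ for every finite class, with no assumed online learner. Three of NGG's own losses already leave a slot spare, so for them the improvement holds at the same width. For their non-convex *margin (last)* loss at width $K$, for example, we get $\gamma_m=O(K\log N/m)$ at every depth, under each of continue, stop and reset.

The closest earlier result concerns a single decision. Bhaskara et al. [13] showed that taking the better of two experts gives regret $O(\log N)$; see also [14]. This is the case $h=k=1$, $K=2$ of our bounds. We take from them the idea of drawing several times from a stable distribution, and the comparison of losses threshold by threshold. Moran et al. [15] studied lists longer than the comparator's, with an additive term of order $\sqrt{m\log m}$. Constant regret against convex surrogates is known for one-shot prediction [16, 17]. Xu and Fern [9] used a wider beam to prove perceptron convergence under a margin assumption.

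For sequential problems of width one, fast rates are known under strong convexity [11], and horizon-free rates under realizability [12]. We follow Li and Zhang [10] in redrawing from the policy class at every step.

The difficulty specific to search is the depth. The learner sees no costs during a roll-in, while a comparator can accumulate a loss of $h$, so one-step arguments lose a factor of $h$. Our main tool is an exponential moment inequality for a whole trajectory, which shows how much of this factor the spare slots remove.

Our contributions are two rules for filling a beam (Section 4), constant regret guarantees for them under all three strategies (Sections 5.1–5.3), an extension to a single final output (Section 5.4), and matching lower bounds (Section 5.5).

## 2 Preliminaries

**Search spaces and costs.** As in [1], an example $(x,y)$ induces a finite rooted tree whose terminals all have depth $h$. Each terminal has a cost, scaled to lie in $[0,1]$. The oracle cost $c^*(v)$ of a node $v$ is the least cost of a terminal reachable from $v$. The tree depends only on $x$, and costs are available only in training.

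**Scoring functions.** Each $\theta$ in a measurable space $\Theta$ assigns a score $s(v,\theta)$ to every node, using $x$. A fixed order breaks ties. All functions of $\theta$ are assumed measurable, and all losses and expected losses finite. Logarithms are natural.

## 3 Beam Search

**Beams and their costs.** A beam $b$ is a nonempty set of at most $K$ nodes of equal depth. Let $A_b$ be the set of their children. A successor of $b$ is a beam $b'\subseteq A_b$. Put
$$c^*(b)=\min_{v\in b}c^*(v),\qquad c(b,b')=c^*(b')-c^*(b)\ge0 .$$
A trajectory $b_0,\dots,b_h$ starts with the root alone. Its *search cost* is
$$C=c^*(b_h)-c^*(b_0)=\sum_{i=1}^h c(b_{i-1},b_i)\in[0,1].$$
This is the quantity that NGG's top-$k$ upper bounds control. Choosing one output at the end is a transition of width one, which we treat in Section 5.4.

**Beam policies.** A policy $\pi$ maps a beam to a distribution over successors, without using costs. For a data distribution $\mathcal D$, its cost is $c(\pi)=\mathbb E\,c^*(b_h)$, averaged over examples and trajectories.

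The *proposal* $\pi_\theta(b)$ is the set of the $k$ highest-scoring elements of $A_b$ under $\theta$, or all of $A_b$ if it has fewer. We write
$$\kappa=K/k,\qquad r=\lfloor\kappa\rfloor .$$

## 4 Meta-Algorithm

The learner maintains exponential weights [18] over $\Theta$, starting from a prior $p_1$ and using a step size $\eta$. For $t=1,2,\dots$:

1. Form a policy $\pi_t$ from $p_t$ by one of the two rules below.
2. Roll in with $\pi_t$ on example $t$, incurring search cost $C_t$.
3. Query the oracle on the sets $A_{b_i}$, and form $L_t(\theta)=\sum_{i=0}^{h-1}\ell(\theta,b_i)$ for a surrogate loss $\ell$.
4. Set $p_{t+1}(d\theta)\propto e^{-\eta L_t(\theta)}p_t(d\theta)$.

Given a distribution $p$, each rule uses fresh randomness at every beam $b$.

**vote.** For $v\in A_b$, let $w_v=p\{\theta:v\in\pi_\theta(b)\}$. Keep $v$ with probability $f_v=\min(1,\kappa w_v)$, by systematic sampling [19]. That is, lay half-open intervals of lengths $f_v$ end to end, and keep the nodes whose intervals meet a uniformly shifted copy of $\mathbb Z$. Since $1\le\sum_v f_v\le K$, between $1$ and $K$ nodes are kept.

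**sample.** Draw $r$ independent parameters from $p$ and keep the union of their proposals. If $r=1$, also draw a second parameter and add a uniformly random subset of $K-k$ elements of its proposal, or the whole proposal if it is smaller.

These policies are stochastic and need not be induced by a single scoring function.

### 4.1 Surrogate Losses

Let $v^*(b)$ be the cheapest element of $A_b$, after tie-breaking, and let $\Delta(b)=\max_{v\in A_b}c^*(v)-c^*(b)$. Define the *transition loss* and the *survival loss* by
$$\ell^{\rm tr}(\theta,b)=c(b,\pi_\theta(b)),\qquad \ell^{\rm sv}(\theta,b)=\Delta(b)\,\mathbf 1[v^*(b)\notin\pi_\theta(b)].$$
The transition loss is the true cost increase, so it is the smallest surrogate allowed by NGG's Theorem 2. We always have $\ell^{\rm tr}\le\ell^{\rm sv}$. The two coincide for zero-one cost with a single correct output.

Table 1 lists the settings we analyze. The constant $\Gamma$ will multiply $\log N$ in the regret. We have not optimized its numerical factors.

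| rule | widths | condition on $\ell$ | $\Gamma$ |
|---|---|---|---|
| vote | $K>k$ | $\ell\ge\ell^{\rm sv}$ | $2400/\log\kappa$ |
| sample | $K\ge2k$ | $\ell\ge\ell^{\rm tr}$ | $9600\,h^{1/r}$ |
| sample | $k<K<2k$ | $\ell\ge\ell^{\rm tr}$ | $3h/(\kappa-1)$ |

*Table 1: Instances of the meta-algorithm.*

NGG's losses fit the table as follows. Write $s^*$ for the score of $v^*(b)$ and $s_{(j)}$ for the $j$-th largest score in $A_b$.

**margin (last).** At width $K\ge2$ this is $\max(0,1+s_{(K)}-s^*)$, taken to be zero if $|A_b|<K$. It is at least $1$ whenever $v^*(b)$ is outside the top $K-1$. The first row therefore applies with $k=K-1$, and $\Gamma\le2400K$.

**log loss (beam or neighbors).** At width $K\ge3$, both losses are at least $\log3>1$ whenever $v^*(b)$ is outside the top two. The first row applies with $k=2$.

**upper bound, and cost-sensitive margin (last).** At width $k$, both dominate $\ell^{\rm tr}$ [1, Appendices B and C]. The sample rows apply for every $K>k$.

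For margin (last) and the two log losses, the learner runs at exactly the width at which NGG define the loss.

### 4.2 Data Collection Strategy

The algorithm above uses NGG's **continue** strategy. With **stop**, the roll-in ends at the first transition that increases the cost, and the last loss is collected at the beam from which that transition was made. With **reset**, such transitions are replaced by oracle transitions. In each case $L_t$ is the sum of the losses collected.

## 5 Theoretical Guarantees

We state the results here and prove them in the appendices. In Sections 5.1–5.4, the rule, the loss and $\Gamma$ come from any one row of Table 1. Unless stated otherwise, $\eta=1/\Gamma$. All the upper bounds rest on one inequality.

**Lemma 1.** *Fix an example and a distribution $p$. Generate a trajectory by the rule, and let $C$ be its search cost and $L(\theta)=\sum_{i<h}\ell(\theta,b_i)$. Let $\theta\sim p$ be independent of the trajectory. Then, for $0\le\eta\le1/\Gamma$,*
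$$\mathbb E\,e^{\eta(C-L(\theta))}\le1 .$$

### 5.1 Constant Regret with Explicit Expectations

Let $\ell(\theta,\pi)$ be the expectation of $L(\theta)$ over $(x,y)\sim\mathcal D$ and a trajectory of $\pi$.

**Theorem 1.** *Update the weights with $\ell(\cdot,\pi_t)$ in place of $L_t$. For every $m$ and every distribution $Q$ on $\Theta$,*
$$\frac1m\sum_{t=1}^m c(\pi_t)\le \mathbb E\,c^*(b_0)+\frac1m\sum_{t=1}^m\mathbb E_{\theta\sim Q}\,\ell(\theta,\pi_t)+\frac{\Gamma\,\mathrm{KL}(Q\|p_1)}m .$$

For $|\Theta|=N$ and a uniform prior, this is the conclusion of NGG's Theorem 2 with $\gamma_m\le\Gamma\log N/m$.

### 5.2 Finite Sample Analysis

The same rate holds with one sampled trajectory per example.

**Theorem 2.** *Let each example be chosen before its roll-in, possibly as a function of earlier rounds. With probability at least $1-\delta$, simultaneously for all $m$ and $Q$,*
$$\sum_{t=1}^mC_t\le\sum_{t=1}^m\mathbb E_{\theta\sim Q}L_t(\theta)+\Gamma\Big(\mathrm{KL}(Q\|p_1)+\log\frac1\delta\Big).\tag{1}$$
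*For $|\Theta|=N$ and a uniform prior,*
$$R_m:=\mathbb E\Big[\sum_{t=1}^mC_t-\min_\theta\sum_{t=1}^mL_t(\theta)\Big]\le\Gamma\log N.\tag{2}$$
*If the examples are i.i.d., then for each fixed $\varepsilon>0$, with probability at least $1-\delta$, for all $m$,*
$$\sum_{t=1}^m\big(c(\pi_t)-\mathbb E\,c^*(b_0)\big)\le(1+\varepsilon)\Big(\sum_{t=1}^mC_t+\frac{\log(1/\delta)}\varepsilon\Big).\tag{3}$$

**Corollary 1.** *Let $\Theta\subset\mathbb R^d$ be a convex body of diameter $B$, with a uniform prior. Suppose every $L_t$ is $G$-Lipschitz. With probability at least $1-\delta$, for all $m$,*
$$\sum_{t=1}^mC_t-\min_\theta\sum_{t=1}^mL_t(\theta)\le1+\Gamma\Big(d\log(1+mGB)+\log\frac1\delta\Big).$$

The losses need not be convex. In particular, the corollary covers margin (last) for any scores that are Lipschitz in $\theta$, and the depth then enters only through $\log G$.

For a finite class, either rule runs in time linear in $N$. For a convex loss, $p_t$ is log-concave. The sample rule then needs at most $h(r+1)$ draws per example, which can be approximated in polynomial time [21]. We make no efficiency claim for large non-convex classes.

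### 5.3 Finite Sample Analysis for Stop and Reset

Let $J_t\in\{0,1\}$ indicate that roll-in $t$ stops or resets.

**Theorem 3.** *Use stop or reset. Suppose $\ell\ge\mathbf 1[\ell^{\rm sv}>0]$ for vote, or $\ell\ge\mathbf 1[\ell^{\rm tr}>0]$ for sample. Then Theorem 2 and Corollary 1 hold with $J_t$ in place of $C_t$. In (3), $c(\pi_t)$ is still the cost of running $\pi_t$ to the end without the oracle.*

NGG's Theorem 4 has an additive term equal to $u$ times the frequency of stopping or resetting. Theorem 3 has no such term, and it bounds that frequency by the comparator's loss on the collected beams. Margin (last) and both log losses satisfy its hypothesis as they stand.

### 5.4 Returning a Single Output

Suppose the last transition must keep a single node. At that step, let the learner draw a parameter from $p_t$ and keep its highest-scoring node. Let $\ell(\theta,b_{h-1})$ be at least the cost increase from keeping only the highest-scoring node of $\theta$. The other steps are unchanged.

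**Theorem 4.** *For $|\Theta|=N\ge2$, a uniform prior and $\eta=\min\{1/(2\Gamma),\sqrt{\log N/m}\}$,*
$$R_m\le2\sqrt{m\log N}+2\Gamma\log N .$$

The first term is needed already at depth one, by Theorem 5 with $K=k=1$. All the earlier search steps together add only a term that is constant in $m$.

### 5.5 Lower Bounds

Both lower bounds use i.i.d. examples and zero-one costs. The first applies to every learner.

**Theorem 5.** *Let $K\ge k$, $N\ge\lceil4\kappa\rceil$, $d=\lfloor\log N/\log\lceil4\kappa\rceil\rfloor$ and $m\ge d$. There is a class of at most $N$ scoring functions on trees of depth one with the following property. For every learner of width $K$, there is a distribution on which $\ell^{\rm sv}=\ell^{\rm tr}$ and, for this loss,*
$$R_m\ge\frac{d}{224\,\max\{\min(\kappa-1,1),\sqrt{d/m}\}} .$$

For $K=k$ this is $\Omega(\sqrt{m\log N})$, so constant regret requires a spare slot. For $K>k$ and large $m$ it is $\Omega(\log N/\log\kappa)$. The vote rule is therefore minimax optimal up to a universal constant for all $K>k$.

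Call a learner *on-beam* if it knows the tree and otherwise learns about an example only through:

- the proposals $(\pi_\theta(b_i))_{\theta\in\Theta}$, seen on reaching $b_i$;
- the oracle costs on the sets $A_{b_i}$, seen after the roll-in.

Our algorithm with $\ell=\ell^{\rm tr}$ is on-beam.

**Theorem 6.** *Let $K\ge k$ and $h'=(1+r-\kappa)h$. Suppose $h'\ge2^r$ and $N\ge(8Kh^2)^4$. There is a class of $N$ scoring functions with the following property. For every $m$ and every on-beam learner of width $K$, there is a distribution on which some $\theta$ has zero transition loss at every beam, and yet*
$$\mathbb E\sum_{t=1}^mC_t\ge\frac14\min\Big\{m,\Big\lfloor\frac14(h')^{1/r}\log N\Big\rfloor\Big\}.$$

For $K=rk$ with $r\ge2$, we have $h'=h$. In this range, and for large $m$, the on-beam minimax regret is $\Theta(h^{1/r}\log N)$ with universal constants. In general $h'\ge h/k$, so the exponent $1/\lfloor K/k\rfloor$ is exact for every fixed $K>k$. A width of order $k\log h$ is thus necessary and sufficient for an on-beam learner to have depth-free regret against the transition loss.

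## 6 Conclusion

One spare slot turns NGG's conditional no-regret guarantee into an unconditional bound on cumulative search regret that does not grow with the number of examples. When the comparator must retain a designated best neighbor, that slot also removes the dependence on depth. When any cheap neighbor will do, the depth enters with exponent $1/\lfloor K/k\rfloor$.

As in [1], the comparator is evaluated on the learner's beams. Theorem 6 does not cover learners that use raw score values or look outside the beam, and we leave their optimal dependence on depth open.

## References

1. R. Negrinho, M. Gormley, G. Gordon. Learning beam search policies via imitation learning. NeurIPS, 2018.
2. M. Collins, B. Roark. Incremental parsing with the perceptron algorithm. ACL, 2004.
3. H. Daumé III, D. Marcu. Learning as search optimization. ICML, 2005.
4. S. Wiseman, A. Rush. Sequence-to-sequence learning as beam-search optimization. EMNLP, 2016.
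5. D. Andor et al. Globally normalized transition-based neural networks. ACL, 2016.
6. S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
7. R. Negrinho, M. Gormley, G. Gordon. An empirical investigation of beam-aware training in supertagging. arXiv:2010.04980.
8. J. Zhuo et al. Learning optimal tree models under beam search. arXiv:2006.15408.
9. Y. Xu, A. Fern. On learning linear ranking functions for beam search. ICML, 2007.
10. Y. Li, C. Zhang. On efficient online imitation learning via classification. arXiv:2209.12868.
11. C.-A. Cheng, B. Boots. Convergence of value aggregation for imitation learning. arXiv:1801.07292.
12. D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
13. A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. arXiv:2211.02703.
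14. D. Falck, T. Orton. Trading off resource budgets for improved regret bounds. arXiv:2210.05789.
15. S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. arXiv:2303.15383.
16. D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. arXiv:2007.12618.
17. S. Sakaue, H. Bao, T. Tsuchiya, T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. arXiv:2402.08180.
18. N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.
19. W. Madow. On the theory of systematic sampling, II. Annals of Mathematical Statistics, 1949.
20. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
21. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

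## Appendix A: The Trajectory Inequality

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_h$ be a filtration, and let $\theta\sim p$ be independent of $\mathcal F_h$. Let $c_i\ge0$ be $\mathcal F_i$-measurable, with $\sum_ic_i\le1$. Let $\ell_i(\theta)\in[0,1]$ be determined by $\theta$ and $\mathcal F_{i-1}$.

For each *cell* $(i,\tau)\in[h]\times[0,1)$, define
$$a=\mathbf 1[c_i>\tau],\qquad z=\mathbf 1[\ell_i(\theta)>\tau],\qquad \lambda=\mathbb E[a\mid\mathcal F_{i-1}],\qquad q=\mathbb E_\theta z .$$
Both $\lambda$ and $q$ are $\mathcal F_{i-1}$-measurable. The symbol $\int$ denotes summation over $i$ and integration over $\tau$, so the cells have total measure $h$. Put
$$X=\sum_i\big(c_i-\ell_i(\theta)\big)=\int(a-z).$$

**Lemma 2.** *We have $\mathbb Ee^{\eta X}\le1$ for $0\le\eta\le\eta_0$ in each of the following cases, where the condition on $\lambda$ holds in every cell.*

- *(a) $\lambda\le q-\beta q(1-q)$ with $0<\beta\le1$, and $\eta_0=\beta/(3h)$.*
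- *(b) $\lambda\le\max\{q-\rho(1-q),\ q/\max(16,\rho h)\}$ with $0<\rho\le1$, and $\eta_0=\rho/600$.*
- *(c) $\lambda\le\max\{0,1-\kappa(1-q)\}$ with $\kappa\ge49$, and $\eta_0=\frac12\log\kappa$.*

By Jensen's inequality it suffices to treat $\eta=\eta_0$. We use two elementary facts. First, $e^x\le1+x+x^2$ for $x\le1$. Hence, for a random variable $Z\le1$ and a constant $H\ge1$,
$$\mathbb EZ^2\le-H\,\mathbb EZ\quad\Longrightarrow\quad\mathbb Ee^{\zeta Z}\le1\ \text{ for }0\le\zeta\le1/H.\tag{4}$$
Second, for $x,y\ge0$,
$$e^{x-y}\le e^{-y}+(e^x-1)\le1-\tfrac12\min(y,1)+(e^x-1).\tag{5}$$

### A.1 Proof of (a)

Cauchy–Schwarz gives $X^2\le h\int(a-z)^2$. Given $\mathcal F_{i-1}$, the indicators $a$ and $z$ are independent, so
$$\mathbb E[(a-z)^2\mid\mathcal F_{i-1}]=2\lambda(1-q)+(q-\lambda)\le2q(1-q)+(q-\lambda)\le\frac3\beta(q-\lambda).$$
Thus $\mathbb EX^2\le-(3h/\beta)\mathbb EX$, and (4) applies. ∎

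### A.2 Proof of (b)

Divide the cells into three types:

- I: $\lambda\le q/16$.
- II: $\lambda>q/16$ and $q\le1/2$.
- III: $\lambda>q/16$ and $q>1/2$.

The type of $(i,\tau)$ is $\mathcal F_{i-1}$-measurable. In types II and III the hypothesis forces
$$q-\lambda\ge\rho(1-q).\tag{6}$$

Set $\zeta=3\eta_0=\rho/200$. By convexity of the exponential, it suffices to prove $\mathbb Ee^{\zeta Z}\le1$ when $Z$ is the integral of $a-z$ over one type.

Fix a type, and restrict all integrals to it. Write $U=\int a$, $Y=\int z$ and $\mu=\int1$. Then $Z=U-Y$ and $U\le1$. A subscript $i$ denotes the contribution of step $i$.

**Type I.** Let $\Lambda=\int\lambda$ and $T=\mathbb E_\theta\min(Y,1/\zeta)$. We have $\mathbb EU=\mathbb E\Lambda$, and $e^x-1\le2x$ on $[0,1]$. So (5) gives
$$\mathbb Ee^{\zeta Z}\le1-\tfrac\zeta2\,\mathbb ET+2\zeta\,\mathbb E\Lambda .$$
It is therefore enough to prove
$$\mathbb E\Lambda\le2\,\mathbb E\min(\Lambda,1)\qquad\text{and}\qquad\min(\Lambda,1)\le T/8.\tag{7}$$

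For the first inequality, let $\sigma$ be the first $i$ with $\Lambda_1+\dots+\Lambda_i>1$, or $\infty$ if there is none. Then $\sum_{i<\sigma}\Lambda_i\le\min(\Lambda,1)$. Since $\{\sigma\le i\}\in\mathcal F_{i-1}$,
$$\mathbb E\sum_{i\ge\sigma}\Lambda_i\le\mathbb E\sum_{i\ge\sigma}c_i\le\mathbb P(\Lambda>1)\le\mathbb E\min(\Lambda,1).$$

For the second inequality, condition on $\mathcal F_h$. Let
$$\omega=p\{Y>1/\zeta\},\qquad T_0=\mathbb E_\theta\big[Y\,\mathbf 1[Y\le1/\zeta]\big],$$
so that $T=T_0+\omega/\zeta$. If $\omega\ge8\zeta$, then $T/8\ge1$ and we are done. Otherwise $2\omega<\rho/2$, and we split the cells in two.

- Where $q\ge2\omega$, we have $\lambda\le q/16\le(q-\omega)/8$. Also $q-\omega\le\mathbb E_\theta\big[z\,\mathbf 1[Y\le1/\zeta]\big]$. These cells contribute at most $T_0/8$ to $\Lambda$.
- Where $q<2\omega$, we have $q-\rho(1-q)<0$. The hypothesis then gives $\lambda\le q/(\rho h)$. These cells contribute at most $2\omega/\rho\le\omega/(8\zeta)$.

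Thus $\Lambda\le T/8$, which proves (7).

**Type II.** Here $\mathbb E[Y_j\mid\mathcal F_{j-1}]\le16\,\mathbb E[c_j\mid\mathcal F_{j-1}]$. Also $Y_i\le\mu_i$, and $\mu_i$ is $\mathcal F_{i-1}$-measurable. Hence
$$\mathbb EY^2\le2\,\mathbb E\sum_i\mu_i\sum_{j\ge i}Y_j\le32\,\mathbb E\sum_i\mu_i\sum_{j\ge i}c_j\le32\,\mathbb E\mu .$$
Since $U^2\le U\le\mu$ and $Z^2\le U^2+Y^2$, we get $\mathbb EZ^2\le33\,\mathbb E\mu$. By (6), $-\mathbb EZ\ge\rho\,\mathbb E\mu/2$. So (4) applies with $H=66/\rho$.

**Type III.** Write $Z=\bar Y-\bar U$, where $\bar Y=\int(1-z)$ and $\bar U=\int(1-a)$. Here $\lambda>1/32$, so $\mu_j\le32\,\mathbb E[c_j\mid\mathcal F_{j-1}]$. This conditional expectation is unchanged if we also condition on $\theta$.

Let $V$ be either $\bar Y$ or $\bar U$. Then $0\le V_i\le\mu_i\le1$, and $V_i$ is determined by $\theta$ and $\mathcal F_i$. Therefore
$$\mathbb EV^2\le\mathbb E\sum_iV_i\Big(1+2\sum_{j>i}\mu_j\Big)\le\mathbb E\sum_iV_i\Big(1+64\sum_{j>i}c_j\Big)\le65\,\mathbb EV .$$
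By (6), $\mathbb E\bar Y\le-\mathbb EZ/\rho$. Using $\mathbb E\bar U=\mathbb E\bar Y-\mathbb EZ$, we obtain
$$\mathbb EZ^2\le65\,(2\,\mathbb E\bar Y-\mathbb EZ)\le-(195/\rho)\,\mathbb EZ .$$
So (4) applies with $H=195/\rho$. ∎

### A.3 Proof of (c)

Cells with $\lambda=0$ almost surely contribute a nonpositive amount to $X$. Restrict all integrals to the other cells, where $1-q\le(1-\lambda)/\kappa$. Put
$$P=\int a(1-z),\qquad M=\int(1-a)z,\qquad V=\int(1-a),\qquad \nu=\mathbb E\min(V,1).$$
Then $X\le P-M$ and $P\le1$. Since $\eta_0\ge1$ and $e^{\eta_0P}-1\le\sqrt\kappa\,P$, inequality (5) gives
$$\mathbb Ee^{\eta_0X}\le1-\tfrac12\,\mathbb E\min(M,1)+\sqrt\kappa\,\mathbb EP .$$

We have $0\le M\le V$ and $\mathbb E_\theta M\ge(1-1/\kappa)V$. For $V>0$, concavity gives $\min(M,1)\ge(M/V)\min(V,1)$. Hence $\mathbb E\min(M,1)\ge(1-1/\kappa)\nu$.

Next, $\mathbb EP=\mathbb E\int\lambda(1-q)\le\kappa^{-1}\mathbb E\int\lambda(1-\lambda)$. Let $\sigma$ be the first $i$ with $V_1+\dots+V_i\ge1$, or $\infty$ if there is none. Then $\{\sigma\ge i\}\in\mathcal F_{i-1}$. Bounding $\lambda(1-\lambda)$ by $1-\lambda$ through step $\sigma$, and by $\lambda$ afterwards, gives
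$$\mathbb E\int\lambda(1-\lambda)\le\mathbb E\sum_{i\le\sigma}V_i+\mathbb E\sum_{i>\sigma}c_i\le2\nu+\mathbb P(V\ge1)\le3\nu .$$
Altogether, for $\kappa\ge49$,
$$\mathbb Ee^{\eta_0X}\le1-\frac\nu\kappa\Big(\frac{\kappa-1}2-3\sqrt\kappa\Big)\le1 .\qquad∎$$

### A.4 Proof of Lemma 1

Let $\mathcal F_i$ be generated by $b_0,\dots,b_i$, and put $c_i=c(b_{i-1},b_i)$. Increasing the loss only decreases the exponential. We may therefore take $\ell_i(\theta)=\ell^{\rm sv}(\theta,b_{i-1})$ for vote, and $\ell_i(\theta)=\ell^{\rm tr}(\theta,b_{i-1})$ for sample.

*Vote.* If $\tau\ge\Delta(b_{i-1})$, then $\lambda=q=0$. Otherwise $q=1-w_{v^*}$. A cost increase requires dropping $v^*$, so
$$\lambda\le\max\{0,1-\kappa(1-q)\}=\max\{0,q-(\kappa-1)(1-q)\}.$$
For $\kappa\ge49$, apply (c). For $\kappa<49$, apply (b) with $\rho=\min(\kappa-1,1)\ge\frac14\log\kappa$.

*Sample, $r\ge2$.* The union raises the cost by more than $\tau$ exactly when all $r$ proposals do, so $\lambda=q^r$. Take $\rho=h^{-1/r}/16$. If $q\ge\rho$, then $q^r\le q^2\le q-\rho(1-q)$. If $q<\rho$, then $q^r\le q\rho^{r-1}$, and $\rho^{r-1}$ is at most both $1/16$ and $1/(\rho h)$. Apply (b).

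*Sample, $r=1$.* With probability $1-q$, the second proposal contains a node of cost at most $c^*(b_{i-1})+\tau$. That node is then kept with probability at least $\kappa-1$. Thus $\lambda\le q\,(1-(\kappa-1)(1-q))$. Apply (a) with $\beta=\kappa-1$. ∎

## Appendix B: Regret Guarantees

Define $W_0=1$ and
$$W_m=\mathbb E_{\theta\sim p_1}\exp\Big(\eta\sum_{t\le m}(C_t-L_t(\theta))\Big).$$
The update rule gives $W_t/W_{t-1}=\mathbb E_{\theta\sim p_t}e^{\eta(C_t-L_t(\theta))}$. The variational inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|p_1)+\log\mathbb E_{p_1}e^g$ gives, for every $Q$,
$$\eta\sum_{t\le m}(C_t-\mathbb E_QL_t)\le\mathrm{KL}(Q\|p_1)+\log W_m.\tag{8}$$

**Proof of Theorem 1.** In these formulas, replace $C_t$ and $L_t(\theta)$ by their expectations $c(\pi_t)-\mathbb Ec^*(b_0)$ and $\ell(\theta,\pi_t)$. Lemma 1 and Jensen's inequality give $W_t/W_{t-1}\le1$. So $W_m\le1$, and (8) is the claim. ∎

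**Proof of Theorem 2.** By Lemma 1, $W_m$ is a nonnegative supermartingale. Ville's inequality gives $\mathbb P(\sup_mW_m\ge1/\delta)\le\delta$, so (8) yields (1). For (2), take $Q$ to be the point mass at the minimizer and use $\mathbb E\log W_m\le0$.

For (3), let $\bar C_t=c(\pi_t)-\mathbb Ec^*(b_0)$, the mean of $C_t$ given earlier rounds. Since $e^{-\varepsilon x}\le1-(1-e^{-\varepsilon})x$ on $[0,1]$, the process
$$\exp\sum_{t\le m}\big((1-e^{-\varepsilon})\bar C_t-\varepsilon C_t\big)$$
is a supermartingale. Apply Ville's inequality and $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$. ∎

**Proof of Corollary 1.** We use the standard shrinking argument [20]. Let $\theta^*$ be a minimizer and $\alpha=1/(1+mGB)$. Take $Q$ uniform on $\theta^*+\alpha(\Theta-\theta^*)$. Then $\mathrm{KL}(Q\|p_1)=d\log(1/\alpha)$. The total loss of $Q$ exceeds that of $\theta^*$ by at most $mGB\alpha\le1$. Apply (1). ∎

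**Proof of Theorem 3.** Consider an uninterrupted trajectory of $\pi_t$. Both strategies agree with it until its first cost increase.

In Lemma 2, let $c_i$ indicate that the first increase occurs at step $i$, so that $\sum_ic_i=J_t\le1$. If no increase occurs before step $i$, let $\ell_i(\theta)$ be $\mathbf 1[\ell^{\rm sv}(\theta,b_{i-1})>0]$ for vote and $\mathbf 1[\ell^{\rm tr}(\theta,b_{i-1})>0]$ for sample. Otherwise let $\ell_i=0$.

In each cell, $(\lambda,q)$ is now either $(0,0)$ or the pair at $\tau=0$ in Appendix A.4. The same case of Lemma 2 therefore applies. Since $L_t\ge\sum_i\ell_i$ under either strategy, Lemma 1 holds for $J_t-L_t(\theta)$, and the two preceding proofs carry over. For (3), note that the uninterrupted search cost is at most $J_t$, so $c(\pi_t)-\mathbb Ec^*(b_0)$ is at most the conditional mean of $J_t$. ∎

**Proof of Theorem 4.** Write $C-L(\theta)=X'+X''$, where $X''$ is the contribution of the last step. The proof of Lemma 1, with $c_h=\ell_h=0$, gives $\mathbb Ee^{2\eta X'}\le1$.

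Given $b_{h-1}$, the variable $X''$ is at most the difference of two i.i.d. variables in $[0,1]$. Hence $\mathbb Ee^{2\eta X''}\le\cosh2\eta\le e^{2\eta^2}$. Cauchy–Schwarz gives $\mathbb Ee^{\eta(X'+X'')}\le e^{\eta^2}$, so $\mathbb E\log W_m\le m\eta^2$. By (8), $R_m\le\eta^{-1}\log N+\eta m$. Substituting $\eta$ gives the claim. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 5

Put
$$M=\lceil4\kappa\rceil,\qquad\varepsilon=\max\{\min(\kappa-1,1),\sqrt{d/m}\}\le1,\qquad w=\frac1{56m\varepsilon^2}.$$
Then $dw\le1$. Let $\Theta=[M]^d$, and draw $\theta^*$ uniformly from it.

An example has type $j\in[d]$ with probability $w$ each. With the remaining probability, all its costs are zero. In type $j$, the root has $M$ blocks of $k$ terminals, and $\theta$ proposes block $\theta_j$. One terminal has cost $0$ and the others have cost $1$. With probability $\varepsilon$, that terminal is uniform in block $\theta^*_j$. Otherwise it is uniform among all terminals. On these examples $\ell^{\rm sv}=\ell^{\rm tr}$.

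Suppose that, on an example of type $j$, the learner keeps a fraction $f$ of block $\theta_j^*$. Its conditional regret to $\theta^*$ is at least
$$\varepsilon(1-f)-(1-\varepsilon)\frac{\kappa-1}M\ge\varepsilon\Big(\frac34-f\Big),$$
because $M\ge4$, and either $\varepsilon=1$ or $\varepsilon\ge\kappa-1$.

Compare this with the experiment in which the zero-cost terminal of type $j$ is always uniform among all terminals. There the learner's beam is independent of $\theta_j^*$, so $\mathbb Ef\le\kappa/M\le1/4$. Given $\theta^*$, the laws of the earlier examples in the two experiments are within total variation $1/4$:

- If $\varepsilon=1$, type $j$ has appeared with probability at most $mw=1/56$.
- If $\varepsilon<1$, then $M\le8$. The two laws of the zero-cost terminal have $\chi^2$-divergence $(M-1)\varepsilon^2\le7\varepsilon^2$. The total KL divergence is at most $7mw\varepsilon^2=1/8$, and Pinsker's inequality applies.

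So $\mathbb Ef\le1/2$ in the original experiment. The regret averaged over $\theta^*$ is at least $m\cdot dw\cdot\varepsilon/4=d/(224\varepsilon)$, and some $\theta^*$ attains the average. ∎

### C.2 Proof of Theorem 6

Put $\beta=\kappa-r$ and $\varepsilon=(h')^{-1/r}$. Then $1/h\le\varepsilon\le1/2$ and $\varepsilon^r(1-\beta)=1/h$.

**Construction.** Let $\Theta=[N]$. Use the complete tree of depth $h$ with $n=8hKkN$ children per internal node, and number its nodes $1,2,\dots$. For $e\in\Theta$, an example from $\mathcal D_e$ is built from the following independent choices.

- Each $\theta\ne e$ is placed in a *disabled* set $D$ with probability $\varepsilon$.
- At each internal node $u$, choose uniformly at random $N$ disjoint blocks $S(u,\theta)$ of $k$ children each. We say that $\theta$ *owns* the nodes of $S(u,\theta)$.
- In each block, mark one uniformly random node.

The root is *alive*. A child $v$ of $u$ is alive exactly when $u$ is alive, $v$ is the marked node of some $S(u,\theta)$, and at least one of the following holds:

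1. $\theta\notin D$, and $\theta$ owns no node on the path from the root to $u$, including $u$;
2. $\theta=e$.

Alive terminals cost $0$ and the others cost $1$. By clause 2, every alive internal node has an alive child. Hence $c^*(v)=\mathbf 1[v\text{ is not alive}]$.

For a child $v$ of $u$, set $s(v,\theta)=1/u$ if $u$ is alive and $v\in S(u,\theta)$, and $s(v,\theta)=0$ otherwise. The input $x$ is this table of scores, so the class of scoring functions does not depend on $e$.

If $u$ is the first alive node of $b$, then $\pi_\theta(b)=S(u,\theta)$. If $b$ has no alive node, every transition from it has cost zero. Thus $e$ has zero transition loss at every beam.

We compare with a *null experiment*, with law $\mathbb P_0$. In it, every parameter is disabled with probability $\varepsilon$, clause 2 is deleted, and the oracle reports $\mathbf 1[v\text{ is not alive}]$. The learner is extended arbitrarily to histories it could not otherwise see. In any experiment, let $E_t$ be the event that the final beam of round $t$ has no alive node.

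**Step 1: $\mathbb P_0(E_t)\ge1/2$.** Condition on the earlier rounds. While $b_i$ has an alive node, let $u_i$ be the first one.

Modify the process by declaring that a kept node is not alive unless its parent is $u_i$. In the modified process, the choice of $b_{i+1}$ is independent of the blocks at the nodes of $b_i\setminus\{u_i\}$. Each kept child of those nodes therefore lies in a block with probability $kN/n$. The two processes agree unless this happens at some step, which has probability at most $hK\cdot kN/n=1/8$.

Now expose the modified process step by step. After $b_{i+1}$ is chosen, reveal the marks at $u_i$. Inspect the kept marked children of $u_i$ in order, revealing whether their owners lie in $D$, and stop at the first alive one. Then reveal the blocks at this node $u_{i+1}$. This determines everything the learner sees during the roll-in.

Every inspected owner either lies in $D$ or owns $u_{i+1}$. In both cases it can supply no alive node at any later step. The parameters never inspected remain independently disabled with probability $\varepsilon$.

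Suppose the learner keeps a fraction $f_\theta$ of $S(u_i,\theta)$. Then $f_\theta\in[0,1]$ and $\sum_\theta f_\theta\le r+\beta$. The conditional probability that it keeps no alive node is at least
$$\prod_\theta\big(1-(1-\varepsilon)f_\theta\big).$$
The logarithm of this product is concave, so its minimum over the constraint polytope is attained at a vertex. A vertex has at most $r$ coordinates equal to $1$, at most one equal to $\beta$, and the rest zero. The product is therefore at least $\varepsilon^r(1-\beta)=1/h$. It follows that
$$\mathbb P_0(E_t)\ge1-(1-1/h)^h-\tfrac18\ge\tfrac12 .$$

**Step 2: transfer to $\mathcal D_e$.** Call $\theta$ *touched* once the learner keeps a node that $\theta$ owns. Let $U_t$ be the set of parameters that are neither touched nor disabled in rounds $1,\dots,t$.

Couple the experiment $\mathbb P_e$ under $\mathcal D_e$ with the null experiment conditioned on $e$ not being disabled in those rounds. Clause 2 can then change the status of a node only if $e$ owns one of its proper ancestors. Every proper ancestor of a node in $b_i\cup A_{b_i}$ was kept by the learner. So the two runs coincide as long as $e$ is untouched, and
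$$\mathbb P_e(E_t)\ge(1-\varepsilon)^{-t}\,\mathbb P_0(E_t,\ e\in U_t).$$

Put $\mu_t=N(1-\varepsilon)^t$. Under $\mathbb P_0$, the number $Y_t$ of parameters never disabled is binomial with mean $\mu_t$, so $\mathbb E_0|Y_t-\mu_t|\le\sqrt{\mu_t}$. At most $Kht$ parameters are touched, so $|U_t|\ge Y_t-Kht$. Averaging over $e$ gives
$$\frac1N\sum_e\mathbb P_e(E_t)\ge\frac{\mathbb E_0[\mathbf 1_{E_t}|U_t|]}{\mu_t}\ge\frac12-\frac1{\sqrt{\mu_t}}-\frac{Kht}{\mu_t}.$$

Let $t\le\log N/(4\varepsilon)$. Then $\mu_t\ge N\exp(-2\varepsilon t)\ge\sqrt N$, and $t\le\frac h4\log N\le hN^{1/4}$. The two error terms sum to at most $(1+Kh^2)N^{-1/4}\le1/4$.

Each such round therefore has expected search cost at least $1/4$, on average over $e$. Summing over these rounds up to $m$, and choosing an $e$ that attains the average, proves the theorem. ∎
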